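# InstaHide's Sample Complexity When Mixing in Epochs

Claude

*Autonomous unpublished manuscript*

**Abstract.** InstaHide protects training images by mixing them and hiding the sign of every pixel. Provable attacks on it assume that each synthetic image mixes independently chosen private images. In that model, order $n\log n$ samples pass before all $n$ images have even been used. The protocol itself runs in epochs driven by random permutations, and we determine how long it lasts on Gaussian images. When $k\ge3$ private images are mixed, with high probability the first $n$ samples determine no pixel of any image, while the first $n+1$ determine all the images, and a polynomial-time attack finds them. When $k=2$ the collapse is spread over the second epoch, and we compute the limiting optimal success probability at every point of it. The main ingredient is a theorem on sparse random matrices: if one random $k$-sparse row is appended to a sum of $k\ge 3$ random permutation matrices, then with high probability no maximal minor vanishes.

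## 1 Introduction

InstaHide [HSLA20] trains a network on synthetic images. Each one is a mixture of $k$ private images and $k_{\mathsf{pub}}$ public images, with the sign of every pixel randomized. Heuristic attacks on it appeared quickly [CDG+21, LXW+21].

The provable attacks concern Gaussian images. Chen, Li, Song and Zhuo [CLSZ21] recover a few of the $n$ private images from $O(n^{k-2/(k+1)})$ samples. For $k=2$, Huang, Song, Tao, Yin, Zhang and Zhuo [HST+20] recover all of them from $O(n\log n)$ samples in exponential time. They show that this sample size is optimal by a coupon-collector argument.

Both papers draw the private images of each sample independently. Both also note that InstaHide does something else: it draws random permutations in each epoch, so that every image is used exactly $k$ times per epoch (see [HST+20, Appendix B]). The coupon-collector obstruction then disappears. One epoch gives $n$ equations in $n$ unknowns for each pixel, and only the hidden signs protect the data. This suggests the following question.

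> *How long after its first epoch does InstaHide keep the private images undetermined?*

**Contributions.**

- For $k\ge3$ we show that the answer is one sample. For $k=2$ we find the limiting distribution of the answer.
- We give a polynomial-time attack that meets both thresholds without being told which images were mixed.
- We prove anti-concentration below the scale $1/n$ for all columns of the inverse of a sum of random permutation matrices.

### 1.1 Our result

We keep the Gaussian images and equal mixing weights of [CLSZ21, HST+20], and replace independent sampling by epochs.

**Theorem 1.1** (Informal version of Theorem 3.1). *Let $k\ge3$. With high probability, $n$ samples determine no pixel of any private image, and $n+1$ samples allow all private images to be recovered in polynomial time.*

Without the sign flips, $n$ samples would be necessary and sufficient. So the sign flips buy exactly one sample. Mixing only two private images turns out to protect the full dataset for longer.

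**Theorem 1.2** (Informal version of Theorem 3.2). *Let $k=2$, $k_{\mathsf{pub}}\ge1$, $\alpha\in(0,1]$ and $\beta=1-\alpha$. After $(1+\alpha)n$ samples, the best possible probability of recovering all private images tends to*
$$F(\alpha)=(1-\beta^2)\exp\left(-\frac{2\beta^3}{(1+\beta)(1+\beta^2)}\right).$$
*A polynomial-time algorithm attains this limit.*

### 1.2 Related work

**InstaHide.** We follow the four-step attack framework of [HST+20]. Chen, Song, Tao and Zhang [CSTZ22] treat general $k$ with $\widetilde O(n)$ independent samples. They recover the mixing matrix and approximate the magnitudes of heavy pixels. We know of no earlier sample complexity result for the epoch schedule.

**Phase retrieval by lattice reduction.** With dense Gaussian measurement vectors, $n+1$ noiseless magnitudes can be inverted in polynomial time [AHSS17, SZB21]. These algorithms build on the subset-sum method of [LO85, Fri86], which has also been applied to edge lengths of graphs [CGT24]. Our last step adapts this method. It requires every measurement to take part in a linear dependence. That is automatic for Gaussian measurements, and it is the main difficulty for ours.

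**Sparse random matrices.** The nonsingularity of random regular matrices of fixed degree is due to Huang [Hua21] and Mészáros [Més20]; see also [NW18]. Their proofs count kernel vectors modulo small integers. Entropy inequalities of this kind also appear in [BS18].

More recently, He and Huang [HH26] bounded the least singular value at nonzero shifts, and Lei [Lei26] found the singularity probability of random regular graphs. Lemma 3.1 of [Lei26] proves equidistribution of near-kernel vectors modulo a fixed prime, by a Fourier dichotomy like our Lemma A.2.

We must control $n$ minors at once, so we need equidistribution modulo an integer *larger* than $n$. There the number of possible empirical distributions is too large for the usual count. We get past this by a second count, which uses the entropy method of Radhakrishnan [Rad97] and Linial and Luria [LL14].

**Organization.** Section 2 sets up the problem, Section 3 gives the attack and the formal results, and Section 4 concludes. The longer proofs are in the appendix.

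**Notation.** We write $[n]=\{1,\dots,n\}$, and $e_j$ for a standard basis vector. Absolute values of vectors are taken entrywise. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$. The parameters $k$ and $k_{\mathsf{pub}}$ are fixed, and implicit constants may depend on them.

## 2 Preliminaries

**Definition 2.1** (Gaussian images). There are $n$ private and $n_{\mathsf{pub}}$ public images, each with $d$ independent $\mathcal N(0,1)$ pixels. For a given pixel position, $x\in\mathbb R^n$ and $x'\in\mathbb R^{n_{\mathsf{pub}}}$ list its private and public values.

**Definition 2.2** (Epoch schedule). Each epoch draws independent uniform permutations $\pi_1,\dots,\pi_k$ of $[n]$ and produces the rows
$$e_{\pi_1(r)}+\dots+e_{\pi_k(r)},\qquad r=1,\dots,n.$$
The matrix $W\in\mathbb Z^{m\times n}$ consists of the first $m$ rows produced, and $A$ is the $n\times n$ matrix of the first epoch. Independently, each row of $V\in\{0,1\}^{m\times n_{\mathsf{pub}}}$ is the indicator of a fresh uniform $k_{\mathsf{pub}}$-subset.

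In [HSLA20], $\pi_1$ is the identity. For $n\le m\le 2n$ this is the same model, after renaming the images and reordering the first epoch.

**Definition 2.3** (Synthetic images). At each pixel position the attacker observes $y=|t|$, where
$$t=\frac{Wx}{\sqrt k}+b,\qquad b=\frac{Vx'}{\sqrt{k_{\mathsf{pub}}}}.$$
The hidden signs are $\sigma=\operatorname{sign}(t)$. If $k_{\mathsf{pub}}=0$, then $b=0$.

We assume $d\ge C\log(n+n_{\mathsf{pub}})$ for a large constant $C$. If $k_{\mathsf{pub}}\ge1$, we also assume $\binom{n_{\mathsf{pub}}}{k_{\mathsf{pub}}}\ge n^2$.

> **Problem 1** (Exact recovery from epochs). Given the public images and the first $m$ synthetic images, but neither $W$ nor $V$, output the private images in some order.

A quantity is *determined* if it has the same value for all private datasets that give the same observations with the same $W$, $V$ and public images. If $k_{\mathsf{pub}}=0$, then $x$ and $-x$ give the same $y$. In that case, recovering or determining all images is understood up to this one sign per pixel position.

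**Definition 2.4** (Redundant). The matrix $W$ is *redundant* if it still has rank $n$ after any one row is deleted.

## 3 Recovering All Private Images After the First Epoch

> **Algorithm 1.**
> 1. Estimate the covariances of the squared pixels.
> 2. Read off $V$ and $M=WW^\top$ (Lemma 3.4).
> 3. Factor $M$ to obtain $W$ up to column order (Lemma 3.5).
> 4. At each pixel position, find $\sigma$ by lattice reduction (Lemma 3.9) and solve the linear system $Wx/\sqrt k+b=(\sigma_ry_r)_{r\le m}$.

**Theorem 3.1** (Main result). *Let $k\ge3$ and $k_{\mathsf{pub}}\ge0$. The following hold w.h.p.*

1. *The first $n$ samples determine no pixel of any private image, even in absolute value.*
2. *The first $n+1$ samples determine all private images, and Algorithm 1 solves Problem 1 from them in time $\operatorname{poly}(n,n_{\mathsf{pub}},d)$.*

**Theorem 3.2** (Two private images). *Let $k=2$, $k_{\mathsf{pub}}\ge1$ and $m=n+\lfloor\alpha n\rfloor$, with $\alpha\in(0,1]$ fixed. The probability that all private images are determined tends to $F(\alpha)$. Algorithm 1 runs in polynomial time and solves Problem 1 with probability $F(\alpha)+o(1)$. No algorithm of any running time succeeds with probability greater than $F(\alpha)+o(1)$.*

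The algorithm finds $W$, $V$ and all the signs from $O(n^2+\log d)$ bits of each input pixel. The final linear system can then be solved to any desired accuracy, given correspondingly accurate input. Since $F(1)=1$, two epochs suffice w.h.p. when $k=2$, and no smaller multiple of $n$ samples does.

**Remark 3.3.** Part 1 of Theorem 3.1 is a non-uniqueness statement, as is usual in phase retrieval. For $m<n$, the vector $x$ has a continuous Gaussian component in $\ker W$, so exact recovery has probability zero. For $m=n$ there are $2^n$ solutions per pixel position, and we do not bound the chance of guessing the right one. None of our lower bounds excludes approximate recovery.

### 3.1 Retrieving the Gram matrix and the public images

This step is essentially from [CLSZ21]. We include a proof because a row of $W$ may contain a repeated image.

**Lemma 3.4.** *For $m\le2n$, the matrices $V$ and $M=WW^\top$ can be computed w.h.p. in polynomial time.*

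*Proof.* Centered jointly Gaussian variables satisfy $\operatorname{Cov}(g^2,g'^2)=2(\mathbb E gg')^2$. Given $W$ and $V$,
$$\mathbb E\,t_rx'_j=\frac{V_{rj}}{\sqrt{k_{\mathsf{pub}}}},\qquad \mathbb E\,t_rt_s=\frac{M_{rs}}{k}+\frac{(VV^\top)_{rs}}{k_{\mathsf{pub}}},$$
where the public terms are absent if $k_{\mathsf{pub}}=0$. These numbers are nonnegative and lie in a fixed finite set. So it suffices to estimate each covariance of squares within a small constant.

Two pixel positions give the unbiased estimator $\frac12(g_1^2-g_2^2)(g_1'^2-g_2'^2)$, which is observable and has bounded variance. The median of means fails with probability $e^{-\Omega(d)}$. A union bound finishes the proof. ∎

### 3.2 Assigning synthetic images to private images

**Lemma 3.5.** *A polynomial-time algorithm recovers $W$ from $M$, up to column order, in each of the following cases:*

1. *w.h.p., when $k\ge3$ and $m\ge n$;*
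2. *when $k=2$, $n\ge5$, and the multigraph on $[n]$ whose edges are the rows of $W$ is connected.*

The proof is in Appendix C.

### 3.3 When the hidden signs are forced

Redundancy is necessary for uniqueness. Indeed, if $W$ is not redundant, then $Wu=ce_r$ for some $u\ne0$, some row $r$ and some $c\in\mathbb R$. Put
$$\varphi(x)=x+u\quad\text{if }c=0,\qquad\qquad \varphi(x)=x-\frac{2\sqrt k\,t_r}{c}\,u\quad\text{if }c\ne0. \tag{1}$$
The first map preserves $t$, and the second negates only $t_r$. So $\varphi(x)$ gives the same $y$ as $x$, and $\varphi(x)\neq x$ almost surely.

We use the following known result.

**Theorem 3.6** ([NW18, Theorem 4.3]; see also [Hua21, Més20]). *For fixed $k\ge3$, the sum of $k$ independent uniform $n\times n$ permutation matrices is nonsingular w.h.p.*

Our main technical result is proved in Appendix A.

**Theorem 3.7** (Anti-concentration below $1/n$). *Let $k\ge3$ and $\kappa=1/(20k)$. W.h.p., every nonzero $u\in\mathbb Q^n$ for which $Au$ has at most one nonzero entry satisfies*
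$$\Pr_{j_1,\dots,j_k}\big[u_{j_1}+\dots+u_{j_k}=0\big]\le21\,n^{-1-\kappa},$$
*where $j_1,\dots,j_k$ are independent and uniform in $[n]$.*

**Corollary 3.8.** *For $k\ge3$ and $m=n+1$, w.h.p. every $n\times n$ minor of $W$ is nonzero. That is, $W$ is redundant.*

*Proof.* Fix $A$ satisfying Theorems 3.6 and 3.7. The last row is $w=e_{j_1}+\dots+e_{j_k}$, with independent uniform $j_i$. Deleting it leaves $A$, which is nonsingular.

Deleting a row $r\le n$ leaves a singular matrix exactly when $\langle w,A^{-1}e_r\rangle=0$. By Theorem 3.7, this happens for some $r$ with probability at most $21n^{-\kappa}$. ∎

### 3.4 Solving for the hidden signs

**Lemma 3.9.** *Fix a redundant nonnegative integer matrix $W$ with row sums $k$ and $m\le2n$ rows. Suppose that either $k_{\mathsf{pub}}\ge1$, or $k_{\mathsf{pub}}=0$ and $m=n+1$. Then w.h.p. all private images are determined. Given $W$ and $V$, the signs at all pixel positions can be found w.h.p. in polynomial time, from $O(n^2+\log d)$ bits of each pixel.*

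The proof is in Appendix D. This does not conflict with the NP-hardness result of [HST+20], which concerns worst-case observations.

## 4 Conclusion and Future Directions

Under its epoch schedule, Gaussian InstaHide is completely determined one sample after the first epoch when $k\ge3$. When $k=2$, this happens at a random point of the second epoch, with limiting distribution function $F$. In both cases there is no gap between unique and efficient recovery. Several questions remain.

- Our attack needs very accurate pixels. How many epochs are needed at constant precision?
- How much approximate information does the first epoch reveal?
- Deployed InstaHide uses random mixing weights. Does the threshold persist when these must be learned too?

# Appendix

**Roadmap.** Appendix A proves Theorem 3.7. Appendix B analyzes redundancy for $k=2$. Appendices C and D prove Lemmas 3.5 and 3.9, and Appendix E assembles the main theorems. Throughout, $n$ is sufficiently large.

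## A Missing Proof for Theorem 3.7

Fix $k\ge3$ and a prime $p>k$. Let $N$ be a power of $p$. We call $v\in\mathbb Z_N^n$ a *near-kernel vector* if $v\not\equiv0\pmod p$ and $Av$ has at most one nonzero entry. This property is preserved by reduction modulo smaller powers of $p$. Note that $Av=\sum_i v\circ\pi_i$, where $(v\circ\pi)_r=v_{\pi(r)}$.

Let $\mu_v$ be the empirical distribution of the entries of $v$. For a distribution $\mu$ on $\mathbb Z_N$, put $\hat\mu(\xi)=\sum_a\mu(a)e^{2\pi i\xi a/N}$. Let $T\mu$ be the law of $-(X_2+\dots+X_k)$ for independent $X_i\sim\mu$. Then
$$|\widehat{T\mu}(\xi)|=|\hat\mu(\xi)|^{k-1}\le|\hat\mu(\xi)|^2.$$

The plan is to show that $\mu_v$ is close to $T\mu_v$, which forces its Fourier coefficients to be small. We first do this for moduli below $n$, and conclude that the entries of $v$ rarely coincide. That conclusion makes a second count possible, for a modulus above $n$.

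### A.1 Expansion and a Fourier dichotomy

Call a row $r$ *unique* for a set $S$ of columns if $\sum_{j\in S}A_{rj}=1$.

**Lemma A.1.** *There is a constant $0<\delta<1/(2k)$ such that w.h.p. every single column has a unique row, and every $S$ with $2\le|S|\le\delta n$ has at least two.*

*Proof.* Let $|S|=s$, and reveal the $ks$ rows $\pi_i^{-1}(j)$, $j\in S$, one at a time. Each repeats an earlier row with conditional probability at most $2ks/n$.

If $s\ge2$ and at most one row is unique, there are at least $\lceil(ks-1)/2\rceil\ge4s/3$ repeats. The probability that some such $S$ exists is at most
$$\sum_{s=2}^{\delta n}\Big(\frac{en}{s}\Big)^s2^{ks}\Big(\frac{2ks}{n}\Big)^{4s/3}=\sum_{s=2}^{\delta n}\Big(C'(s/n)^{1/3}\Big)^s=o(1)$$
for small $\delta$. A single column without a unique row needs two repeats, which has total probability $O(n\cdot n^{-2})$. ∎

**Lemma A.2.** *There is a constant $\gamma_0>0$ such that the following holds on the event of Lemma A.1. Let $v$ be a near-kernel vector, $\mu=\mu_v$ and $0<\gamma\le\gamma_0$. If $|\hat\mu(\xi)|\le|\hat\mu(\xi)|^2+\gamma$ for all $\xi$, then $|\hat\mu(\xi)|\le2\gamma$ for all $\xi\ne0$.*

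*Proof.* Take $\gamma_0=\min(1/20,\delta/p^2)$. Each $|\hat\mu(\xi)|$ is at most $2\gamma$ or at least $1-2\gamma$. Let $\Gamma$ be the set of $\xi$ of the second kind. For independent $X,X'\sim\mu$, define
$$f(\xi)=\sqrt{1-|\hat\mu(\xi)|^2}=\tfrac1{\sqrt2}\big\|e^{2\pi i\xi(X-X')/N}-1\big\|_{L^2}.$$
The second expression shows that $f$ is subadditive. We have $f^2\le4\gamma$ on $\Gamma$, and $f^2\ge1-4\gamma^2>16\gamma$ off $\Gamma$. Hence $\Gamma$ is closed under addition, so it is a subgroup.

Suppose $\Gamma\ne\{0\}$. Then $N/p\in\Gamma$. Nontrivial $p$-th roots of unity are at distance at least $4/p$ from $1$, so
$$\Pr[X\not\equiv X' \ (\mathrm{mod}\ p)]\le\gamma p^2/2\le\delta.$$
Thus $v\bmod p$ equals a constant $c$ outside a set $S$ of at most $\delta n$ coordinates. More than $n/2$ rows avoid $S$, and $Av$ vanishes on one of them. So $kc\equiv0$, and hence $c\equiv 0\pmod p$.

We may therefore take $S$ to be the support of $v\bmod p$, which is nonempty. If $|S|\ge2$, two unique rows give two nonzero entries of $Av$. If $S=\{j\}$, then column $j$ has an entry $1$ and another entry in $[1,k-1]$, with the same result. This is a contradiction. ∎

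### A.2 Moduli below $n$

**Lemma A.3.** *W.h.p., every near-kernel vector modulo any power of $p$ that is at least $n$ satisfies $\|\mu_v\|_2^2=O(\log^4n/n)$.*

*Proof.* Let $\Delta(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$ be the Hellinger distance. It satisfies $\Delta^2\le\|\mu-\nu\|_1\le2\Delta$ and $\Delta^2\le\mathrm{KL}$, and it does not increase when both distributions are convolved with a third.

We use three facts from the method of types [CT06, Chapter 11], for vectors in $\mathbb Z_N^n$:

- There are at most $(n+1)^N$ empirical distributions.
- The uniform measure on $\mathcal T_\mu=\{v:\mu_v=\mu\}$ is pointwise at most $(n+1)^N\mu^{\otimes n}$.
- If $Z\sim q^{\otimes n}$, then $\Pr[\mathrm{KL}(\mu_Z\|q)\ge\rho]\le(n+1)^Ne^{-n\rho}$.

*Step 1: $\mu_v$ is close to $T\mu_v$.* Let $p\le N\le n$ and $\rho=(k+2)N\log(n+1)/n$. Fix an empirical distribution $\mu$ with $\Delta(\mu,T\mu)>2\sqrt\rho$, and fix a vector $ce_r$.

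For $v\in\mathcal T_\mu$, the vectors $v\circ\pi_i$ are independent and uniform in $\mathcal T_\mu$. So for independent uniform $a_2,\dots,a_k\in\mathcal T_\mu$ and $Z\sim(T\mu)^{\otimes n}$,
$$\mathbb E\,\#\{v\in\mathcal T_\mu:Av=ce_r\}=\Pr[ce_r-a_2-\dots-a_k\in\mathcal T_\mu]\le(n+1)^{(k-1)N}\Pr[ce_r+Z\in\mathcal T_\mu].$$
On the last event, $\Delta(\mu_Z,\mu)^2\le2/n\le\rho$, and hence $\Delta(\mu_Z,T\mu)^2\ge\rho$. The expectation is therefore at most $(n+1)^{kN}e^{-n\rho}$.

Summing over $\mu$, $c$ and $r$ gives at most $nN(n+1)^{-N}\le n^{-3}$, since $N\ge5$. So w.h.p. every near-kernel vector, for every such $N$, satisfies $\Delta(\mu_v,T\mu_v)\le2\sqrt\rho$. We assume this and the event of Lemma A.1.

*Step 2: $\mu_v$ is close to uniform.* Let $N\le n/\log^2n$ and $\mu=\mu_v$. By Step 1, the hypothesis of Lemma A.2 holds with $\gamma=4\sqrt\rho=o(1)$. Hence $|\hat\mu(\xi)|\le1/2$ for $\xi\ne0$.

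Replacing one summand at a time gives $\Delta(T\nu,T\nu')\le(k-1)\Delta(\nu,\nu')$. By the triangle inequality,
$$\Delta(\mu,T^j\mu)\le(k-1)^j\,\Delta(\mu,T\mu).$$
Take the least $j$ with $(k-1)^j\ge2\log_2n$. The nontrivial Fourier coefficients of $T^j\mu$ have magnitude at most $n^{-2}$. So $T^j\mu$ is within $1/n$ in $\ell_1$ of the uniform distribution $U$. It follows that $\Delta(\mu,U)^2=O(N\log^3n/n)$.

If $\mu(a)\ge4/N$, then $(\sqrt{\mu(a)}-N^{-1/2})^2\ge\mu(a)/4$. Therefore
$$\mu\{a:\mu(a)\ge4/N\}=O(N\log^3n/n). \tag{2}$$
For $n/\log^2n<N\le n$, the bound (2) holds trivially.

*Step 3: summing over scales.* Now let $v$ be a near-kernel vector for a modulus at least $n$, and let $X\sim\mu_v$. Reduction modulo $p^i$ only merges values. So for $p\le p^i\le n$, (2) gives $\Pr[\mu_v(X)\ge4/p^i]=O(p^i\log^3n/n)$. Hence
$$\|\mu_v\|_2^2=\mathbb E\,\mu_v(X)\le\frac{4p}{n}+\sum_{p\le p^i\le n}\frac{4p}{p^i}\Pr\Big[\mu_v(X)\ge\frac4{p^i}\Big]=O\Big(\frac{\log^4n}{n}\Big).\qquad∎$$

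### A.3 A modulus above $n$

From now on, $\kappa=1/(20k)\le1/60$ and $\varepsilon=n^{-4\kappa}$, and $N$ is the power of $p$ in $[n^{1+\kappa},pn^{1+\kappa})$.

**Lemma A.4.** *Suppose no value occurs more than $n^{0.6}$ times in $v\in\mathbb Z_N^n$, and the same is true of $z\in\mathbb Z_N^n$. Let $q=T\mu_v$. Then*
$$\Pr[z+v\circ\pi_2+\dots+v\circ\pi_k=0]\le e^{\varepsilon n}\prod_{r=1}^n\big(q(z_r)+\varepsilon/N\big).$$

*Proof.* Let $\Omega$ be the set of solutions $(\pi_2,\dots,\pi_k)$, which we may assume is nonempty. Call $(j_2,\dots,j_k)\in[n]^{k-1}$ *admissible* for row $r$ if $z_r+\sum_iv_{j_i}=0$. There are $n^{k-1}q(z_r)$ admissible tuples.

Choose a uniform element of $\Omega$, and independent uniform times $\tau_1,\dots,\tau_n\in[0,1]$. Reveal the tuples $(\pi_2(r),\dots,\pi_k(r))$ in decreasing order of $\tau_r$. Let $L_r$ be the number of admissible tuples for $r$ whose *owners* $s_i=\pi_i^{-1}(j_i)$ all satisfy $\tau_{s_i}\le\tau_r$. Given the times, this set of tuples is determined by what is revealed before row $r$, and it contains the tuple of row $r$. The chain rule for entropy gives
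$$\log|\Omega|\le\sum_r\mathbb E\log L_r.$$

Fix the solution and the time $\tau_r=\tau$. An admissible tuple for which $r,s_2,\dots,s_k$ are distinct is counted with probability $\tau^{k-1}$.

There are fewer than $k^2$ possible coincidences among $r,s_2,\dots,s_k$. Each occurs for at most $n^{k-3}\cdot n^{0.6}$ admissible tuples:

- Suppose $s_i=r$, or suppose $s_i=s_{i'}$ and $k\ge4$. There are $k-2$ free owners, and at least one is not involved in the coincidence. Once the others are fixed, admissibility fixes its $v$-value, which leaves at most $n^{0.6}$ choices.
- Suppose $k=3$ and $s_2=s_3=s$. Admissibility then means $z_s=z_r$, which leaves at most $n^{0.6}$ choices.

Define $\eta$ by $\eta^{k-1}=k^2n^{-1.4}N/\varepsilon$. This is $O(n^{-0.3})$, so $\eta=O(n^{-6\kappa})$. The conditional expectation of $L_r$ is at most
$$\tau^{k-1}n^{k-1}q(z_r)+k^2n^{k-2.4}\le n^{k-1}\big(q(z_r)+\varepsilon/N\big)(\tau+\eta)^{k-1}.$$
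We have $\int_0^1\log(\tau+\eta)\,d\tau=-1+O(\eta\log(1/\eta))=-1+o(\varepsilon)$. By Jensen's inequality,
$$\mathbb E\log L_r\le(k-1)\log(n/e)+\log\big(q(z_r)+\varepsilon/N\big)+\varepsilon.$$
Sum over $r$, and divide $|\Omega|$ by $(n!)^{k-1}\ge(n/e)^{(k-1)n}$. ∎

Call $v\in\mathbb Z_N^n$ *biased* if $\|\mu_v\|_2^2\le n^{\kappa-1}$ and, for some $\xi$,
$$|\hat\mu_v(\xi)|>|\hat\mu_v(\xi)|^2+10\sqrt\varepsilon. \tag{3}$$

**Lemma A.5.** *W.h.p., no biased vector is a near-kernel vector.*

*Proof.* *Step 1: one vector.* In a biased $v$, no value occurs more than $n\|\mu_v\|_2\le n^{0.6}-1$ times. Condition on $\pi_1$, and apply Lemma A.4 with $z=v\circ\pi_1-ce_r$. Changing one entry of $z$ changes the product by a factor of at most $2N/\varepsilon$. Summing over the $nN$ choices of $(r,c)$ gives
$$\Pr[v\text{ is a near-kernel vector}]\le e^{2\varepsilon n}\prod_r\big(T\mu_v(v_r)+\varepsilon/N\big). \tag{4}$$

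*Step 2: few classes.* Put $\Lambda=pn^{2\kappa}$ and $\theta=n^{-11\kappa}$. By Parseval's identity, a biased $v$ has $\sum_\xi|\hat\mu_v(\xi)|^2\le\Lambda$.

Round the real and imaginary parts of every Fourier coefficient toward zero, to a multiple of $\theta$. Group the biased vectors into classes according to the result. At most $\Lambda/\theta^2\le pn^{0.4}$ rounded coefficients are nonzero. So the number of classes is $\exp(O(n^{0.4}\log n))\le e^{\varepsilon n}$.

*Step 3: one product measure for each class.* Fix a class $\mathcal C$ and a member $v_0$. Write $\mu_0=\mu_{v_0}$ and $q_0=T\mu_0$. For $v\in\mathcal C$, write $\mu=\mu_v$ and $q=T\mu$.

We have $|\hat\mu-\hat\mu_0|\le3\theta$ everywhere. Since $k\ge3$, it follows that $|\hat q-\hat q_0|\le3k\theta\max(|\hat\mu|,|\hat\mu_0|)$. Parseval's identity gives $\|q-q_0\|_2\le5k\theta\sqrt{\Lambda/N}$. Since also $\|\mu\|_2\le\sqrt{\Lambda/N}$,
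$$\sum_r\log\frac{q(v_r)+\varepsilon/N}{q_0(v_r)+\varepsilon/N}\le\frac{nN}{\varepsilon}\sum_a\mu(a)|q(a)-q_0(a)|\le\frac{5k\theta\Lambda n}{\varepsilon}=O(n^{1-5\kappa})\le\varepsilon n.$$
Let $Q=(q_0+\varepsilon/N)/(1+\varepsilon)$, which is a probability distribution on $\mathbb Z_N$. By (4), the expected number of near-kernel vectors in $\mathcal C$ is at most $e^{4\varepsilon n}Q^{\otimes n}(\mathcal C)$.

*Step 4: the class is unlikely under that measure.* Let $\xi$ satisfy (3) for $v_0$. Then $\xi\ne0$, so $|\hat Q(\xi)|\le|\hat\mu_0(\xi)|^2$. Every $v\in\mathcal C$ therefore has
$$|\hat\mu_v(\xi)-\hat Q(\xi)|\ge10\sqrt\varepsilon-3\theta\ge5\sqrt\varepsilon.$$
Under $Q^{\otimes n}$, the coefficient $\hat\mu_v(\xi)$ is an average of $n$ independent variables of modulus one with mean $\hat Q(\xi)$. Hoeffding's inequality for the real and imaginary parts gives $Q^{\otimes n}(\mathcal C)\le4e^{-25\varepsilon n/4}$.

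Summing over the classes, the expected number of biased near-kernel vectors is at most $4e^{(1+4-25/4)\varepsilon n}=o(1)$. ∎

*Proof of Theorem 3.7.* Assume the events of Lemmas A.1, A.3 and A.5. Scale $u$ to have coprime integer entries. Then $v=u\bmod N$ is a near-kernel vector. Write $\mu=\mu_v$.

By Lemma A.3, $\|\mu\|_2^2\le n^{\kappa-1}$. By Lemma A.5, (3) fails for every $\xi$. Lemma A.2 then gives $|\hat\mu(\xi)|\le20n^{-2\kappa}$ for $\xi\ne0$. A sum that vanishes also vanishes modulo $N$, so
$$\Pr[u_{j_1}+\dots+u_{j_k}=0]\le\frac1N\sum_\xi|\hat\mu(\xi)|^k\le\frac1N+20n^{-2\kappa}\|\mu\|_2^2\le21n^{-1-\kappa}.\qquad∎$$

## B Redundancy When $k=2$

Let $s=\lfloor\alpha n\rfloor$ and $m=n+s$. View the rows of $W$ as the edges of a multigraph $G$ on $[n]$. A kernel vector changes sign along every edge. So $W$ is redundant exactly when, after any one edge is deleted, every component contains an odd cycle. Loops count as odd cycles.

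The edges of the first epoch form the cycles of the uniform permutation $\pi_2\pi_1^{-1}$, which we call *base cycles*. The remaining edges $\{\pi_1'(r),\pi_2'(r)\}$, $r\le s$, are *new*. A base cycle is *bad* if it carries no end of a new edge, or if it has even length and carries exactly one.

On a bad cycle, let $u$ take alternating values $\pm1$, breaking the alternation at one edge if the length is odd. Let $u$ vanish elsewhere. Then
$$Wu=ce_r\quad\text{for some row }r\text{ and some }c\in\{0,\pm1,\pm2\}. \tag{5}$$
In particular, $W$ is not redundant.

**Lemma B.1.** *The probability that no base cycle of length at most $J$ is bad tends to a limit $F_J$, and $F_J\to F(\alpha)$ as $J\to\infty$. Moreover, with probability $F(\alpha)+o(1)$, the matrix $W$ is redundant and $G$ is connected.*

*Proof.* Call a base cycle *short* if its length is at most $J$, and *long* otherwise. The expected number of $j$-cycles is $1/j$. For $j\le J$, these counts converge jointly to independent Poisson variables with means $1/j$ [AT92].

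On any bounded set of vertices, the events of belonging to $\pi'_1([s])$ and to $\pi'_2([s])$ are asymptotically independent, each with probability $\alpha$. So the short cycles are bad asymptotically independently, a $j$-cycle with limiting probability
$$f_j=\beta^{2j}+\mathbf 1[j\text{ even}]\cdot2j\alpha\beta^{2j-1}.$$
Hence $F_J=\exp(-\sum_{j\le J}f_j/j)$. The first claim follows from
$$\sum_{j\ge1}\frac{f_j}{j}=-\log(1-\beta^2)+\frac{2\alpha\beta^3}{1-\beta^4}=-\log F(\alpha).$$

For the second claim, fix $\zeta>0$. The base cycle through a given vertex has uniform length in $[n]$. So with probability at least $1-\zeta$, the longest base cycle $C_0$ has length at least $\zeta n$.

Condition on the first epoch. For vertex sets $S,S'$, let $Z(S,S')$ count the $r\le s$ with $\pi_1'(r)\in S$ and $\pi'_2(r)\in S'$. Its mean is $s|S||S'|/n^2$. Its summands are pairwise negatively correlated, so its variance is at most its mean. By Chebyshev's inequality, $\Pr[Z\le1]\le4/\mathbb EZ$. We obtain three properties.

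1. W.h.p., the vertices of $C_0$ span two edge-disjoint odd cycles. To see this, split $C_0$ into two vertex-disjoint paths of nearly equal length. In each path, w.h.p. a new edge has both ends at even positions.
2. Every other long base cycle is joined to $C_0$ by two new edges, except with total probability at most $\sum_{j>J}\frac1j\cdot\frac8{\alpha\zeta j}\le\frac8{\alpha\zeta J}$.
3. W.h.p., no new edge has both ends on short cycles, since these contain $J$ vertices in expectation.

Assume these properties, and assume that no short cycle is bad. Then $G$ is connected. Delete any edge. The vertex set of each base cycle stays connected. All long cycles lie in one component, which contains an odd cycle. A short cycle either stays attached to that component, or is an intact odd cycle that has lost its only new edge. Thus $W$ is redundant.

The probability in question therefore lies between $F_J-\zeta-8/(\alpha\zeta J)-o(1)$ and $F_J+o(1)$. Let $J\to\infty$ and then $\zeta\to0$. ∎

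## C Missing Proof for Lemma 3.5

**Case $k\ge3$.** Let $M_0=AA^\top$ be the leading $n\times n$ block of $M$. Assume that $A$ is nonsingular, so that its columns are distinct, and assume the event of Lemma A.1.

A *candidate* is a vector $c\in\mathbb Z_{\ge0}^n$ with entry sum $k$ and $cc^\top\le M_0$ entrywise. All candidates can be listed in time $n^{O(k)}$, and every column of $A$ is one. Call a candidate *forced* if, for some $r\ne s$, it is the only candidate with $c_rc_s>0$. In that case $(M_0)_{rs}>0$, so some column of $A$ is positive at both $r$ and $s$. Hence every forced candidate is a column.

View $A$ as a bipartite multigraph. We claim that a column $j$ on no cycle of length at most $6$ is forced, where parallel edges count as a $2$-cycle. Such a column is the indicator of a set $R$ of $k$ rows. Take distinct $r,s\in R$ and a candidate $c$ with $c_rc_s>0$.

Suppose $c_\ell>0$ for some $\ell\notin R$. Then row $\ell$ shares a column with $r$ and a column with $s$. This creates a cycle of length $4$ or $6$ through $j$. So $c$ is supported on $R$. The off-diagonal entries of $M_0$ within $R$ equal $1$, so $c$ has entries at most $1$. It is therefore the indicator of $R$, which proves the claim.

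The expected number of cycles of length $2l\le6$ is at most $n^{2l}k^{2l}(n-2l)^{-2l}=O(1)$. So w.h.p. all but at most $\delta n$ columns are forced. Subtracting their outer products from $M_0$ leaves
$$M'=\sum_{j\in S}A_{*,j}A_{*,j}^\top,\qquad |S|\le\delta n.$$
If $S\neq\emptyset$, Lemma A.1 provides a row $r$ with $M'_{rr}=1$. For any such $r$, exactly one column in $S$ is nonzero at $r$, and it equals $M'e_r$. Subtract its outer product and repeat. This recovers all the columns of $A$.

Finally, for each later row $w$ of $W$, the vector $Aw$ is part of $M$. This determines $w$, since $A$ is nonsingular.

**Case $k=2$.** Here we follow [HST+20]. Loops are the rows with $M_{rr}=4$, and two other rows are parallel exactly when $M_{rs}=2$. Set aside the loops and keep one edge from each parallel class. The remaining part of $M$ gives the line graph of a connected simple graph on $n\ge5$ vertices.

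For connected graphs on at least five vertices, every isomorphism of line graphs is induced by an isomorphism of the graphs [Whi32]. The graph can be found from its line graph in polynomial time [Rou73]. So we recover these rows up to column order.

The row of $M$ belonging to a loop lists the edges at its vertex. This identifies the vertex, because distinct vertices of a connected simple graph on at least three vertices have distinct sets of edges. ∎

## D Missing Proof for Lemma 3.9

Let $\mathcal K=\{\lambda:\lambda^\top W=0\}$. By Cramer's rule and Hadamard's inequality, we can compute an integer matrix $K$, with entries at most $k^n$ in absolute value, whose rows form a basis of $\mathcal K$. By redundancy, for each $r$ some $\lambda\in\mathcal K$ has $\lambda_r\ne0$.

Call a diagonal $m\times m$ matrix $D$ *trivial* if $D=0$ in the case $k_{\mathsf{pub}}\ge1$, or if $D$ is scalar in the case $k_{\mathsf{pub}}=0$.

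*Step 1: w.h.p. over $V$, every nontrivial $D$ has $KDW\ne0$ or $KDV\ne0$.* Note that $KDW=0$ exactly when $D\mathcal K\subseteq\mathcal K$. If $k_{\mathsf{pub}}=0$ and $m=n+1$, then $\mathcal K$ is spanned by a vector with no zero entry. So this forces $D$ to be scalar.

Now let $k_{\mathsf{pub}}\ge1$. The diagonal matrices that preserve $\mathcal K$ form an algebra containing the identity. By polynomial interpolation, they are exactly the diagonal matrices that are constant on the blocks of some partition of $[m]$.

For each block $E$, restricting a suitable vector of $\mathcal K$ to $E$ gives a nonzero $\lambda^E\in\mathcal K$ supported in $E$. Fix all rows of $V$ except one at which $\lambda^E$ is nonzero. At most one choice of that row makes $V^\top\lambda^E=0$. So with probability at least $1-m/n^2$, we have $V^\top\lambda^E\ne0$ for all blocks.

If $D\ne0$ and $KDW=0$, then $D$ equals a nonzero constant on some block $E$. Then $(\lambda^E)^\top DV\ne0$, and so $KDV\ne0$.

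Fix such a $V$, and consider one pixel position. For every nontrivial *integer* $D$, some coordinate of $KDt$ is a centered Gaussian of variance at least $1/(k+k_{\mathsf{pub}})$. Hence
$$\Pr[\|KDt\|_\infty\le\zeta]=O(\zeta)\qquad\text{for all }\zeta>0. \tag{6}$$

*Step 2: uniqueness.* For $h=(h_0,h_1,\dots,h_m)$, define the known linear map
$$\Phi h=K(h_ry_r)_{r\le m}-h_0Kb.$$
Since $Kb=Kt$ and $y_r=\sigma_rt_r$,
$$\Phi h=KD_ht,\qquad D_h=\operatorname{diag}(h_r\sigma_r-h_0).$$
Let $h^*=(1,\sigma)$. If $k_{\mathsf{pub}}=0$, omit the coordinate $h_0$ throughout, so that $h^*=\sigma$. In both cases $\Phi h^*=0$, and $D_h$ is trivial exactly when $h$ is a multiple of $h^*$.

By (6), almost surely the only integer vectors in $\ker\Phi$ are the multiples of $h^*$. Any solution $z$ of $|Wz/\sqrt k+b|=y$, with sign vector $\sigma'$, gives $\Phi(1,\sigma')=0$. So $\sigma'=\sigma$, up to a common sign if $k_{\mathsf{pub}}=0$. As $W$ has rank $n$, this determines $z$.

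*Step 3: the algorithm.* Let $B=m^2+\lceil\log_2d\rceil$. From $B+O(m)$ bits of the pixels, compute an integer matrix $\widetilde\Phi$ whose entries are within $1$ of those of $2^B\Phi$. The lattice of vectors $(h,\widetilde\Phi h)$ with $h$ integral has rank at most $m+1$. It contains $(h^*,\widetilde\Phi h^*)$, whose length is at most $(m+1)^2$.

In polynomial time, the LLL algorithm [LLL82] finds a nonzero lattice vector at most $2^{m/2}$ times as long as the shortest one. So it returns $(h,\widetilde\Phi h)$ of length at most $R=2^{m/2}(m+1)^2$. The entries of $D_h$ are then at most $2R$ in absolute value, and
$$\|KD_ht\|_\infty\le(m+2)R\,2^{-B}.$$
Apply (6) to all nontrivial integer diagonal matrices with entries in $[-2R,2R]$. The probability that any of them satisfies this inequality is
$$O\big((4R+1)^m(m+2)R\,2^{-B}\big)=2^{-m^2/2+O(m\log m)}/d.$$
Outside this event, $h$ is a nonzero multiple of $h^*$, which reveals the signs. A union bound over the $d$ pixel positions completes the proof. ∎

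## E Missing Proofs for Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* Part 2 follows from Corollary 3.8 and Lemmas 3.4, 3.5 and 3.9.

For Part 1, w.h.p. $A$ is nonsingular. Also, w.h.p. no row of $A$ equals $ke_j$ for any $j$, since the expected number of such rows is $n^{2-k}$. Given an image $j$, choose $r$ such that $u=A^{-1}e_r$ has $u_j\ne0$. By (1), the vector $x-2\sqrt k\,t_ru$ gives the same first $n$ observations as $x$.

Its $j$-th entry has absolute value $|x_j|$ only if $t_r=0$ or $x_j=\sqrt k\,t_ru_j$. Both events have probability zero, because the linear form $t_r$ is not a multiple of $x_j$. This applies to every image and every pixel position. ∎

*Proof of Theorem 3.2.* By Lemmas B.1, 3.4, 3.5 and 3.9, with probability at least $F(\alpha)-o(1)$ all images are determined and Algorithm 1 succeeds. By (1) and (5), a bad cycle leaves the images undetermined. So by Lemma B.1 they are determined with probability at most $F(\alpha)+o(1)$.

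It remains to bound the success probability of an arbitrary algorithm. Suppose some bad cycle has length at most $J$. Give the algorithm $W$, $V$ and all private images outside that cycle. Take $u$ from (5) and $\varphi$ from (1).

At each pixel position, $\varphi$ is a volume-preserving bijection that changes nothing the algorithm sees. Any estimator is wrong at $x$ or at $\varphi(x)$. Let $\ell(x)=(\|x\|_2^2-\|\varphi(x)\|_2^2)/2$ be the logarithm of the ratio of the Gaussian densities at these points. The error probability at this position is at least
$$\tfrac12\,\mathbb E\min(1,e^{\ell})\ge\tfrac12e^{-\mathbb E|\ell|}\ge c_J>0.$$
Here $c_J$ depends only on $J$, because $\|u\|_2^2\le J$ and $\mathbb Et_r^2\le3$.

The pixel positions are independent given $W$ and $V$, and the unknown images can be ordered in at most $J!$ ways. So on this event the success probability is at most $J!\,(1-c_J)^d=o(1)$. The overall success probability is therefore at most $F_J+o(1)$. Letting $J\to\infty$ completes the proof. ∎
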